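# Global Estimation of All Six Parameters of a Continuous Stirred Tank Reactor from Any Identifiable, Noise-Free Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an on-line estimator for the six lumped parameters of the classical continuous stirred tank reactor, including both constants of the Arrhenius law. The estimator of Pyrkin, Bobtsov, Ortega, Romero and Dochain needs the pre-exponential factor to be known and a regressor to be interval exciting. We remove both requirements. With noise-free measurements of the states and inputs, the estimates converge *globally and exponentially* whenever the measured trajectory determines the parameters, a condition that is necessary for any estimator. It holds under interval excitation, and also for *every non-equilibrium transient with constant inputs*, where interval excitation fails. The estimator is an explicit ordinary differential equation, with prescribed initial values for its auxiliary states, that switches finitely many times. It uses no derivatives of the measurements and no bounds on the parameters.

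## 1. Introduction

The main obstacle to identifying a continuous stirred tank reactor (CSTR) on-line is the Arrhenius rate $k_0e^{-E/RT}$. It is not a finite sum of products of measured signals and functions of the parameters, so linear regression does not apply directly.

The closest earlier result is due to Pyrkin et al. [1]. They eliminate the reaction term to obtain a linear regression equation (LRE) for four parameters, which they estimate with the algorithm of [2] under interval excitation (IE) [3]. An immersion and invariance design then recovers $E/R$, provided that $k_0$ and the sign of the heat of reaction are known. They report that a wrong $k_0$ biases the estimate and that the natural extension of their design is unstable, and they leave the case of unknown $k_0$ open.

Other work treats both Arrhenius constants in different settings. The estimator of [4] obtains them from reaction rates computed with an extent-based model. In [5] the parameters of an adiabatic batch reactor are recovered from one trajectory and its derivatives. In [6] a Taylor expansion turns kinetic identification into polynomial optimization. In our problem the reaction rate is unavailable, because the flow and heat transfer parameters are unknown and derivatives are not measured.

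Our contribution is a solution of the open problem of [1], with the same noise-free measurements and under a *necessary and sufficient* condition on the data. The sign of the heat of reaction is not needed. We expand the exponential to fourth order and cancel the remainder *exactly* with a feedback signal computed from the regression itself. The cancellation holds simultaneously for all parameter vectors that still fit the data. Thus no information is lost during the time in which the parameters are ambiguous.

We borrow the elimination of the reaction term from [1], the use of integrated Gram matrices from adaptive estimation [7, 8], and the annihilating polynomial from Prony's method [9]. The cost, compared with [1], is a higher order and a discontinuous vector field containing exact algebraic tests. No sliding motion occurs.

**Notation.** $|\cdot|$ is the Euclidean norm and $x_{i,j}:=\mathrm{col}(x_i,\dots,x_j)$. For a scalar signal, $\|f\|_t^2:=\int_0^te^{-\tau}f^2(\tau)d\tau$. The divided difference of $g$ is $g[x,x']$, with $g[x,x]=g'(x)$. We fix $\lambda>0$ and write $\mathcal H$ for the filter $\frac{\lambda}{p+\lambda}$, $p=\frac d{dt}$, with zero initial state. Then $|\mathcal H(f)(t)|\le\sup_{[0,t]}|f|$, and $\mathcal H(f)$ vanishes on $[0,t]$ if and only if $f$ does so almost everywhere (a.e.). The signal $\mathcal H(\dot f)$ is generated without differentiation as $\lambda(f-\xi)$, where $\dot\xi=\lambda(f-\xi)$ and $\xi(0)=f(0)$. Solutions are understood in the sense of Carathéodory.

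## 2. System Model and Main Result

In the notation of [1], with $\theta_6:=k_0$, the reactor obeys

$$
\dot C_A=\theta_1-\theta_2C_A-K(T)C_A,\qquad K(T):=\theta_6e^{-\theta_5/T},\tag{1a}
$$

$$
\dot T=\theta_2(T_{in}-T)-\theta_3K(T)C_A+\theta_4u,\qquad u:=T_w-T.\tag{1b}
$$

Here $C_A$ is the concentration, and $T$, $T_{in}$, $T_w$ are the temperatures of the reactor, the feed and the heat exchanger. The parameters $\theta_1,\dots,\theta_4$ describe feed, dilution, heat of reaction and heat transfer, and $\theta_5=E/R$. All we know about them is that

$$
\theta\in\Theta:=\{\vartheta\in\mathbb R^6:\ \vartheta_3\neq0,\ \ \vartheta_i>0\text{ for }i\ne3\}.
$$

We write $\theta$ for the true vector and $\vartheta$ for a candidate.

**Assumption 1.** The signals $u$ and $T_{in}$ are Lebesgue measurable and locally bounded. The states exist and are positive for all $t\ge0$. The signals $C_A,T,T_{in},u$ are measured without noise.

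Let $\mathcal C(t)$ be the set of $\vartheta\in\Theta$ for which the measured signals satisfy (1), with $\vartheta$ in place of $\theta$, a.e. on $[0,t]$. These sets contain $\theta$ and are nonincreasing in $t$.

**Assumption 2** (identifiability). $\bigcap_{t\geq0}\mathcal C(t)=\{\theta\}$.

If Assumption 2 fails, two different parameter vectors produce identical measurements, and no estimator can converge to the right value for both. Our main result is that this necessary condition is also sufficient.

**Proposition 1.** *For every $\gamma>0$ there is an estimator, independent of $\theta$, of the form*

$$
\dot\chi=F_\chi(\chi,C_A,T,T_{in},u),\qquad\hat\theta=H_\chi(\chi),\qquad\chi(t)\in\mathbb R^{71},
$$

*whose initial state consists of an arbitrary $\hat\theta(0)\in\mathbb R^6$ and prescribed functions of $C_A(0)$ and $T(0)$. For every $\theta\in\Theta$ and every trajectory verifying Assumption 1, it has the following properties.*

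*(i) It has a unique solution on $[0,\infty)$. If $T$, $1/T$, $T_{in}$ and $u$ are bounded, then so are $\chi$ and $\dot\chi$.*

*(ii) Under Assumption 2, the time $t_c:=\inf\{t:\mathcal C(t)=\{\theta\}\}$ is finite, and $\tilde\theta:=\hat\theta-\theta$ satisfies*

$$
\tilde\theta(t)=e^{-\gamma\max\{t-t_c,\,0\}}\,\tilde\theta(0),\qquad t\ge0.\tag{2}
$$

The construction in [1, Proposition 2] also prescribes the initial values of auxiliary states. In Section 4 we show that Assumption 2 is strictly weaker than the excitation condition used there.

## 3. Proof of Proposition 1

There are four steps. We first write the balances as regression equations, one of which has a non-separable remainder. We then construct an interpolation formula for the remainder and show that feeding it back gives an exact regression. This requires an upper bound on $\theta_5$, which the last step generates on-line.

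### 3.1. Regression equations

As in [1], eliminating $K(T)C_A$ from (1) and filtering gives $y=\eta(\theta)^\top\varphi$, where

$$
\begin{aligned}
y&:=\mathcal H(-\dot T),\qquad\varphi:=\mathcal H\big(\mathrm{col}(1,\,T-T_{in},\,-\dot C_A,\,-u,\,-C_A)\big),\\
\eta(\vartheta)&:=\mathrm{col}(\vartheta_1\vartheta_3,\vartheta_2,\vartheta_3,\vartheta_4,\vartheta_2\vartheta_3).
\end{aligned}\tag{3}
$$

For the mass balance, define

$$
\sigma:=\frac1{T(0)}-\frac1T,\qquad v:=\mathrm{col}\Big(-\frac d{dt}\ln C_A,\ \frac1{C_A}\Big),
$$

and associate with each candidate $\vartheta$ the quantities

$$
a:=\mathrm{col}(1,\vartheta_1),\qquad\kappa:=\vartheta_6e^{-\vartheta_5/T(0)},\qquad d_\vartheta:=a^\top v-\vartheta_2-\kappa e^{\vartheta_5\sigma}.
$$

Equation (1a) holds for $\vartheta$ exactly when $d_\vartheta=0$. Therefore

$$
\vartheta\in\mathcal C(t)\iff\|\mathcal H(d_\vartheta)\|_t=0\ \text{ and }\ \|y-\eta(\vartheta)^\top\varphi\|_t=0.\tag{4}
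$$

Expanding the exponential gives

$$
\vartheta_2+\kappa e^{\vartheta_5\sigma}=b^\top\pi(\sigma)+\kappa\vartheta_5\,g(\vartheta_5),\tag{5}
$$

where

$$
\pi(\sigma):=\mathrm{col}\Big(1,\sigma,\frac{\sigma^2}{2},\frac{\sigma^3}{6},\frac{\sigma^4}{24}\Big),\qquad b:=\mathrm{col}(\vartheta_2+\kappa,\kappa\vartheta_5,\kappa\vartheta_5^2,\kappa\vartheta_5^3,\kappa\vartheta_5^4),
$$

$$
g(\beta):=\sum_{j\ge5}\frac{\beta^{j-1}\sigma^j}{j!}=\frac1\beta\Big(e^{\beta\sigma}-\sum_{j=0}^4\frac{(\beta\sigma)^j}{j!}\Big).
$$

The dependence of $g$ on $\sigma$ is left implicit. With $\mu(\beta):=\mathrm{col}(1,\beta,\beta^2)$, we have $b_{2,4}=\kappa\vartheta_5\,\mu(\vartheta_5)$.

Set

$$
Q:=\mathcal H(\pi(\sigma)),\qquad B(t):=\int_0^te^{-\tau}QQ^\top d\tau .
$$

Let $t_*:=\sup\{t:\sigma=0\text{ on }[0,t]\}\in[0,\infty]$ be the time at which the temperature starts to move. The entry $B_{22}(t)$ vanishes exactly when $t\le t_*$. Let $s(t)$ be the length of the interval $\sigma([0,t])$, so that $|\sigma|\le s$.

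The first lemma limits how fast $B$ can degenerate as $t\downarrow t_*$.

**Lemma 1.** *Let $t_*<\infty$. For $t>t_*$ the matrix $B(t)$ is positive definite. Let $\nu(t)$ be the least positive number such that $|x_{2,4}|^2\le\nu^2x^\top Bx$ for all $x\in\mathbb R^5$. Then $\nu$ is nonincreasing, and*

$$
\nu=O(s^{-9/2}),\qquad1/B_{22}=O(s^{-9})\qquad\text{as }t\downarrow t_* .
$$

*Proof.* Choose $t_1>t_*$ with $s(t_1)\le1$, and let $L$ be a Lipschitz constant of $\sigma$ on $[0,t_1]$. Fix $t\in(t_*,t_1]$ and $x\ne0$. Put $f:=x^\top\pi$, $I:=\sigma([0,t])$ and $N:=\max_I|f|>0$.

Rescale $I$ to unit length and use the equivalence of norms on polynomials of degree at most four. This gives an absolute constant $c\ge1$ with

$$
\max_I|f^{(j)}|\le cNs^{-j},\qquad j=1,2,3.
$$

Since $0\in I$, we obtain $|x_{2,4}|^2\le3c^2N^2s^{-6}$.

Let $h:=s/(2cL)$, which is at most $t/2$. Take a subinterval of $[0,t]$ of length $h$ that contains a time at which $|f(\sigma)|=N$. On this subinterval $|f(\sigma)|\ge N/2$. Hence

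$$
\frac d{d\tau}\big(e^{\lambda\tau}x^\top Q\big)=\lambda e^{\lambda\tau}f(\sigma)
$$

has constant sign and modulus at least $\lambda N/2$ there. A function with such a derivative has square integral at least $(\lambda N/2)^2h^3/12$ over the subinterval. Thus

$$
x^\top Bx\ge\tfrac1{48}e^{-(1+2\lambda)t_1}\lambda^2N^2h^3 .
$$

This proves positivity on $(t_*,t_1]$ and the estimate for $\nu$. Taking $x$ to be the second unit vector gives $1/B_{22}\le\nu^2$. The remaining claims hold because $B$ is nondecreasing. ∎

For a continuous scalar signal $f$ and $t>t_*$, let $x:=B^{-1}\int_0^te^{-\tau}Qf\,d\tau$ and $\mathcal M_tf:=x_{2,4}$. The Cauchy–Schwarz inequality gives $x^\top Bx\le(x^\top Bx)^{1/2}\|f\|_t$, so

$$
|\mathcal M_tf|\le\nu(t)\|f\|_t.\tag{6}
$$

### 3.2. Interpolation of the remainder

We need a vector $\varrho\in\mathbb R^2$ such that $a^\top\varrho$ equals the remainder in (5), although neither $a$ nor $\vartheta_5$ is known. Given $M\in\mathbb R^{3\times2}$, a radius $r\ge1$ and $\sigma\in\mathbb R$, define $\varrho(M,r,\sigma)$ as follows.

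1. Let $n\in\mathbb R^3$ be the normalized cross product of the columns of $M$. If this product is zero, choose a unit vector orthogonal to both columns by any fixed rule.
2. Let $\omega_1,\omega_2$ be the complex roots of $P(\beta):=n^\top\mu(\beta)$, counting missing roots as $\infty$. Put $\beta_i:=\min\{|\omega_i|,r\}$.
3. Let $\ell(\beta)=\ell_1+\ell_2\beta:=g(\beta_1)+g[\beta_1,\beta_2](\beta-\beta_1)$.
4. Set $\varrho:=M^\top\mathrm{col}(\ell_1,\ell_2,0)$.

**Lemma 2.** *Let $G:=r^4|\sigma|^5e^{r|\sigma|}$ and $\beta\in[0,r]$.*

*(a) For all $a\in\mathbb R^2$ and $k\in\mathbb R$,*

$$
|a^\top\varrho-kg(\beta)|\le G\,|Ma-k\mu(\beta)|.
$$

*(b) Suppose that $Ma=k\mu(\beta)$ for some $a$ and some $k\neq0$. If $m$ is the $j$-th column of $M$, then $\varrho_j=\Phi(m)$, where*

$$
\Phi(m):=g(\beta)m_1+\alpha_1\,g\big[\beta,\min\{|\alpha_2/\alpha_1|,r\}\big],\qquad\alpha_i:=m_{i+1}-\beta m_i,
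$$

*and the second term is zero if $\alpha_1=0$. The function $\Phi$ is continuous in $(m,r,\sigma)$, vanishes at $m=0$, and is $G$-Lipschitz in $m\in\mathbb R^3$.*

*Proof.* For $j\ge5$ we have $(j-1)(j-2)/j!\le1/(10\,(j-5)!)$. Termwise differentiation then gives

$$
\max_{[0,r]}|g^{(i)}|\le\frac G{10r^i},\qquad i=0,1,2.\tag{7}
$$

In particular, $|\ell_2|\le G/(10r)$ and $|\ell_1|\le G/5$.

(a) Factor $P(\beta)=(p_1\beta-q_1)(p_2\beta-q_2)$ over $\mathbb C$, with $\omega_i=q_i/p_i$, and put $N_i:=\max\{|p_i|,|q_i|\}$. Comparing coefficients gives $1=|n|\le\sqrt6N_1N_2$. We claim that

$$
|\beta-\beta_i|\le2r\,|p_i\beta-q_i|/N_i .
$$

If $|\omega_i|\le2r$, this follows from $|\beta-\beta_i|\le|\beta-\omega_i|$ and $N_i\le2r|p_i|$. Otherwise $N_i=|q_i|$, $|p_i\beta-q_i|\ge N_i/2$ and $|\beta-\beta_i|\le r$, so the claim holds again.

Consequently $|\beta-\beta_1||\beta-\beta_2|\le10r^2|P(\beta)|$. The error formula for linear interpolation and (7) yield

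$$
|g(\beta)-\ell(\beta)|\le\tfrac12G|P(\beta)|.
$$

Put $\varepsilon:=Ma-k\mu(\beta)$. Since $n^\top M=0$, we have $|kP(\beta)|\le|\varepsilon|$. Finally,

$$
a^\top\varrho-kg(\beta)=k\big(\ell(\beta)-g(\beta)\big)+\ell_1\varepsilon_1+\ell_2\varepsilon_2,
$$

which has modulus at most $(\frac12+\frac15+\frac1{10})G|\varepsilon|$.

(b) Now $P(\beta)=0$, so $P(x)=(x-\beta)(p_0x-q_0)$ with real $(p_0,q_0)\ne0$. One interpolation node is therefore $\beta$, and

$$
\varrho_j=\ell_1m_1+\ell_2m_2=g(\beta)m_1+\ell_2\alpha_1 .
$$

The relation $n^\top m=0$ reads $p_0\alpha_2=q_0\alpha_1$. If $\alpha_1\ne0$, the other root is thus $\alpha_2/\alpha_1$. This proves the formula.

The second term of $\Phi$ is $\alpha_1$ times a locally bounded factor, so it is continuous also at $\alpha_1=0$. As a function of $(\alpha_1,\alpha_2)$ it is $C^1$ off finitely many lines. By (7), its partial derivatives are bounded by $3G/(20r)$ and $G/(20r^2)$, respectively. Each $\alpha_i$ is $2r$-Lipschitz in $m$. Hence $\Phi$ has Lipschitz constant at most $G/10+2G/5\le G$. ∎

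### 3.3. An exact regression for the mass balance

We close the loop by setting

$$
Y:=\mathcal H(v-\varrho),\qquad M:=[\,\mathcal M_tY_1\ \ \mathcal M_tY_2\,],\qquad
\varrho:=\begin{cases}0,&B_{22}=0,\\ \varrho(M,r,\sigma),&B_{22}>0.\end{cases}\tag{8}
$$

Thus $M$ consists of rows 2 to 4 of $B^{-1}A$, where $A:=\int_0^te^{-\tau}QY^\top d\tau$. The residual of the resulting LRE is

$$
\mathcal E_\vartheta:=a^\top Y-b^\top Q.
$$

Call a radius $r:(t_*,\infty)\to[1,\infty)$ *admissible* if it is continuous and nonincreasing, and $r-\ln(1+1/B_{22})$ is bounded above near $t_*$. Put $\Lambda:=G\nu$. For $t\le t_*$ we use the conventions $r=\infty$ and $\Lambda=0$.

For an admissible radius, Lemma 1 gives $r=O(\ln(1/s))$ as $t\downarrow t_*$. Therefore

$$
\Lambda=O\big(r^4e^{rs}s^{1/2}\big)\to0\qquad\text{as }t\downarrow t_*.\tag{9}
$$

This is the reason for expanding to fourth order: the factor $|\sigma|^5$ in $G$ dominates the singularity $s^{-9/2}$ of $\nu$. Since $r$ and $\nu$ are nonincreasing, $\Lambda$ is bounded on bounded intervals. It is bounded on $[0,\infty)$ if $\sigma$ is.

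**Proposition 2.** *Let Assumption 1 hold and let $r$ be admissible.*

*(a) Consider any solution of (8) on $[0,t]$, and put $\bar\Lambda:=\sup_{[0,t]}\Lambda$. For every $\vartheta\in\Theta$ with $\vartheta_5\le r(t)$,*

$$
\frac{\|\mathcal H(d_\vartheta)\|_t}{1+\bar\Lambda}\le\|\mathcal E_\vartheta\|_t\le\sqrt2\,e^{\bar\Lambda^2}\|\mathcal H(d_\vartheta)\|_t .\tag{10}
$$

*(b) If $r\ge\theta_5$ at all times, then (8) has a unique solution on $[0,\infty)$, along which $\varrho$ is continuous. If moreover $\sigma$ is bounded, so are $Y$ and $\varrho$.*

*Proof.* (a) By (5),

$$
\mathcal E_\vartheta=\mathcal H(d_\vartheta)+\mathcal H\big(\kappa\vartheta_5g(\vartheta_5)-a^\top\varrho\big).
$$

The argument of the last filter vanishes up to time $t_*$. At any time $\tau\in(t_*,t]$ we have $\vartheta_5\le r(\tau)$ and

$$
Ma-\kappa\vartheta_5\mu(\vartheta_5)=\mathcal M_\tau\mathcal E_\vartheta .
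$$

By Lemma 2(a) and (6), that argument has modulus at most $\Lambda(\tau)\|\mathcal E_\vartheta\|_\tau$. Hence

$$
|\mathcal E_\vartheta(\tau)-\mathcal H(d_\vartheta)(\tau)|\le\bar\Lambda\|\mathcal E_\vartheta\|_\tau,\qquad0\le\tau\le t.
$$

The weight $e^{-\tau}$ has total mass one, so the first inequality in (10) follows from the triangle inequality. We also obtain

$$
\|\mathcal E_\vartheta\|_\tau^2\le2\|\mathcal H(d_\vartheta)\|_t^2+2\bar\Lambda^2\int_0^\tau e^{-\tau'}\|\mathcal E_\vartheta\|_{\tau'}^2\,d\tau',
$$

and Gronwall's lemma gives the second inequality.

(b) Evaluate $a,b,\kappa$ at the true vector $\theta$. Let $\Phi_t$ be the function of Lemma 2(b) for $\beta=\theta_5$, $r=r(t)$ and $\sigma=\sigma(t)$. By (a), every solution has $\mathcal E_\theta\equiv0$, and hence $Ma=\kappa\theta_5\mu(\theta_5)$ for $t>t_*$. Lemma 2(b) then shows that every solution satisfies

$$
Y_2=\mathcal H\big(v_2-\Phi_t(\mathcal M_tY_2)\big),\qquad Y_1=b^\top Q-\theta_1Y_2,\tag{11}
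$$

where the term in $\Phi_t$ is zero for $t\le t_*$.

For continuous signals $f$ and $\bar f$, Lemma 2(b) and (6) give

$$
|\Phi_t(\mathcal M_tf)-\Phi_t(\mathcal M_t\bar f)|\le\Lambda(t)\sup_{[0,t]}|f-\bar f|.
$$

Taking $\bar f=0$ and using (9), we see that $t\mapsto\Phi_t(\mathcal M_tf)$ is continuous, also at $t_*$. The first equation in (11) is therefore a Volterra equation that is globally Lipschitz on each bounded time interval. Picard iteration gives a unique continuous solution on $[0,\infty)$. This proves uniqueness for (8).

For existence, define $Y$ by (11) and compute $M$ and $\varrho$ from it. Then $\mathcal E_\theta\equiv0$. Lemma 2(b) gives $\varrho_2=\Phi_t(\mathcal M_tY_2)$, so $Y_2=\mathcal H(v_2-\varrho_2)$. Lemma 2(a) gives $a^\top\varrho=\kappa\theta_5g(\theta_5)$. Using (5) and $d_\theta=0$, we get

$$
a^\top\mathcal H(v-\varrho)=b^\top Q=a^\top Y .
$$

Since $a_1=1$, also $Y_1=\mathcal H(v_1-\varrho_1)$. These expressions for $\varrho_2$ and $a^\top\varrho$ show that $\varrho$ is continuous.

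Finally, suppose that $\sigma$ is bounded. The inequalities

$$
\theta_1-(\theta_2+\theta_6)C_A\le\dot C_A\le\theta_1-\theta_2C_A
$$

keep $C_A$ between two positive constants, so $\mathcal H(v)$ is bounded. Lemma 2(a) with $k=0$, together with (6), gives $|\varrho_j|\le\Lambda\|Y_j\|_t$. Thus

$$
|Y_j|\le|\mathcal H(v_j)|+(\sup\Lambda)\|Y_j\|_t.
$$

Gronwall's lemma bounds $\|Y_j\|_t$ uniformly in $t$, as in (a). Hence $Y_j$ and $\varrho_j$ are bounded. ∎

### 3.4. The estimator

Let $\dot z=-z$, $z(0)=1$, and define the Gram matrices

$$
\dot\Gamma=z\begin{bmatrix}Q\\Y\end{bmatrix}\begin{bmatrix}Q\\Y\end{bmatrix}^{\top},\qquad
\dot\Omega=z\begin{bmatrix}\varphi\\y\end{bmatrix}\begin{bmatrix}\varphi\\y\end{bmatrix}^{\top},\qquad\Gamma(0)=0,\quad\Omega(0)=0.\tag{12}
$$

The matrices $A$ and $B$ are blocks of $\Gamma$. The candidates whose two residuals vanish on $[0,t]$ form the nonincreasing family of sets

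$$
\mathcal S(t):=\big\{\vartheta\in\Theta:\ \Gamma\,\mathrm{col}(-b,a)=0,\ \ \Omega\,\mathrm{col}(-\eta(\vartheta),1)=0\big\}.
$$

The radius descends from infinity and stops when it approaches one of these candidates. For $B_{22}>0$ we set

$$
r:=r_0+w,\qquad r_0:=1+\ln\Big(1+\frac1{B_{22}}\Big),\qquad\dot w=\delta\,\frac{zQ_2^2}{B_{22}(1+B_{22})}.\tag{13}
$$

Here $\delta=1$ if $\mathcal S$ contains a point with $r-1\le\vartheta_5\le r$, and $\delta=0$ otherwise. We take $w(0)=0$, and $\dot w=0$ while $B_{22}=0$. Note that $\dot r=(1-\delta)\dot r_0\le0$.

The estimate is updated by

$$
\dot{\hat\theta}=\begin{cases}\gamma(\vartheta-\hat\theta),&\text{if }\mathcal S=\{\vartheta\}\text{ is a single point},\\0,&\text{otherwise}.\end{cases}\tag{14}
$$

There are 13 filter states for $Q,Y,\varphi,y$ and $28+21$ independent entries of $\Gamma$ and $\Omega$. With $z$, $w$, the stored value $T(0)$ and $\hat\theta$, the order is 71.

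The radius can leave infinity because the data admit only finitely many activation energies.

**Lemma 3.** *The set $\{\vartheta_5:\vartheta\in\mathcal C(t)\text{ for some }t>t_*\}$ has at most two elements.*

*Proof.* Three candidates $\vartheta^1,\vartheta^2,\vartheta^3$ with distinct fifth components would lie in a common $\mathcal C(t)$ with $t>t_*$. Their vectors $a^i\in\mathbb R^2$ satisfy a nontrivial relation $\sum c_ia^i=0$. Then

$$
\sum_{i=1}^3c_i\big(\vartheta_2^i+\kappa^ie^{\vartheta_5^i\sigma}\big)=0
$$

for $\sigma$ in a nondegenerate interval. This is impossible, since $\kappa^i>0$ and exponentials with the distinct exponents $0,\vartheta_5^1,\vartheta_5^2,\vartheta_5^3$ are linearly independent. ∎

**Proposition 3.** *Under Assumption 1, the system (8), (12), (13) has a unique solution on $[0,\infty)$. Along it, $\delta$ switches at most three times, and*

$$
\mathcal S(t)=\mathcal C(t)\qquad\text{for all }t\ge0.
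$$

*Proof.* For $t\le t_*$ we have $\varrho=0$, $w=0$ and $\mathcal E_\vartheta=\mathcal H(d_\vartheta)$, so the claims follow from (4). Assume then that $t_*<\infty$.

Along any solution, $w$ is continuous and nonnegative. Hence $r$ is admissible on the interval of existence, and $r\to\infty$ as $t\downarrow t_*$. For any admissible radius, (4) and (10) give

$$
\mathcal S(t)\cap\{\vartheta_5\le r(t)\}=\mathcal C(t)\cap\{\vartheta_5\le r(t)\}.\tag{15}
$$

We may therefore evaluate $\delta$ with $\mathcal C$ in place of $\mathcal S$. This turns (13) into a scalar equation that does not involve $Y$, which we now solve.

Let $\bar\beta(t):=\max\{\vartheta_5:\vartheta\in\mathcal C(t)\}$ for $t>t_*$. By Lemma 3, this is a nonincreasing function with at most two values. We claim that

$$
r(t)\ge\bar\beta(t)+1.\tag{16}
$$

If not, continuity gives an earlier time interval on which $r$ is nonconstant and takes values in $(\bar\beta(t),\bar\beta(t)+1)$. The candidate attaining $\bar\beta(t)$ belongs to $\mathcal C$ throughout that interval. Then $\delta=1$ and $\dot r=0$ there, a contradiction.

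By (16), $\delta=1$ exactly when $r=\bar\beta+1$. In particular, $w=0$ near $t_*$. On each of the at most two intervals on which $\bar\beta$ is constant, we must have

$$
r=\max\{r_0+w_0,\ \bar\beta+1\},\tag{17}
$$

where $w_0$ is the value of $w$ at the left endpoint. Indeed, $w$ is constant until $r$ reaches $\bar\beta+1$, and afterwards $r$ can neither increase nor decrease. Conversely, (17) defines a solution of the scalar equation, and $\delta$ switches at most three times along it.

This radius is admissible and exceeds $\theta_5$. Proposition 2(b) supplies a unique $Y$, and by (15) the pair $(Y,w)$ solves the original equations. This proves existence and uniqueness.

The argument for (16) applies equally to each point of $\mathcal S(t)$, because these sets are also nonincreasing. Both $\mathcal S(t)$ and $\mathcal C(t)$ therefore lie in $\{\vartheta_5\le r(t)\}$, and (15) shows that they coincide. ∎

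*Proof of Proposition 1.* By Proposition 3, $\mathcal S(t)$ equals $\{\theta\}$ for $t>t_c$ and has more than one point for $t<t_c$. Hence (14) has the unique solution (2), where for the moment $t_c=\infty$ is allowed.

The kernels of $\Gamma(t)$ and $\Omega(t)$ are nonincreasing families of subspaces, so they are constant after some finite time. The same is then true of $\mathcal S(t)=\mathcal C(t)$. Under Assumption 2 the final value is $\{\theta\}$. Thus $t_c<\infty$, which proves (ii).

Now suppose that $T,1/T,T_{in},u$ are bounded. Then $\sigma,Q,\varphi,y$ are bounded, and so are $Y$ and $\varrho$ by Proposition 2(b). It follows that the filter states, $\Gamma$, $\Omega$ and their derivatives are bounded. The state $w$ vanishes up to some time $t_1>t_*$, or for all time if $t_*=\infty$. After $t_1$ we have $0\le w\le r(t_1)$ and $B_{22}\ge B_{22}(t_1)>0$, so $w$ and $\dot w$ are bounded. Together with (2), this proves (i). ∎

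**Remark 1.** Computing $\mathcal S$ is a finite algebraic task. For $t\le t_*$ it is never a single point and is not needed. For $t>t_*$, every $\vartheta\in\mathcal S$ satisfies $b=B^{-1}Aa$, so $\vartheta_5$ is a root of the quadratic $P$. For each root, $\kappa$ and $\vartheta_2$ are affine in $\vartheta_1$, and the remaining equations are linear in $\vartheta_1,\vartheta_3,\vartheta_4$ and the single product $\vartheta_1\vartheta_3$. Once $\theta_1$ is determined,

$$
b=B^{-1}A\,\mathrm{col}(1,\theta_1),\qquad\theta_5=\frac{b_3}{b_2},\qquad k_0=\frac{b_2^2}{b_3}\,e^{\theta_5/T(0)}.
$$

**Remark 2.** The intermediate quantities $B^{-1}$ and $r$ are unbounded as $t\downarrow t_*$. They are not states, and by (9) the feedback $\varrho$ that they produce tends to zero there.

## 4. Verification of the Identifiability Assumption

The hypothesis of [1] is that $\varphi$ is IE, that is, $\int_0^{t_1}\varphi\varphi^\top d\tau>0$ for some $t_1$. The decaying filter transients neglected in [1] are absent from (3) because of our initialization.

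**Proposition 4.** *Under Assumption 1, each of the following conditions implies Assumption 2.*

*(a) The regressor $\varphi$ is IE.*

*(b) $T_w$ and $T_{in}$ are constant on some time interval on which the state is not constant.*

*If $T_w$ and $T_{in}$ are constant for all $t\ge0$, then $\varphi$ is not IE, but (2) holds with $t_c=0$ for every initial state that is not an equilibrium.*

*Proof.* Write $K_\vartheta(T):=\vartheta_6e^{-\vartheta_5/T}$.

(a) Let $\vartheta\in\mathcal C(t_1)$. By (4) and IE, $\eta(\vartheta)=\eta(\theta)$. Since $\theta_3\neq0$, this gives $\vartheta_{1,4}=\theta_{1,4}$. The temperature is not constant on $[0,t_1]$, for otherwise (1a) would give a linear relation among $\varphi_1,\varphi_3,\varphi_5$. By (1a), $K_\vartheta=K$ on an interval of temperatures. Hence $\vartheta=\theta$.

(b) Let $\vartheta$ fit the data on the given interval. If $T$ were constant there, (1b) would force $C_A$ to be constant too. So we may pass to a subinterval on which $\dot T\ne0$ and use $T$ as the variable. We use the fact that functions $e^{-c/T}$ with distinct real $c$ are linearly independent over the rational functions of $T$. This follows by analytic continuation and comparison of growth rates as $T\downarrow0$.

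Suppose first that $\vartheta_1\ne\theta_1$. Subtracting the two mass balances gives

$$
\frac1{C_A}=f(T):=\frac{\theta_2-\vartheta_2+K(T)-K_\vartheta(T)}{\theta_1-\vartheta_1}.
$$

By (1b), $\dot T=\zeta(T)-\theta_3K/f$ with $\zeta$ affine. Differentiating $1/C_A=f(T)$ and using (1a), we obtain

$$
f'\,(\zeta f-\theta_3K)=f^2(\theta_2+K-\theta_1f).\tag{18}
$$

Both sides are finite sums of exponentials $e^{-c/T}$. The coefficients on the left have the form $(c_1+c_2T)/T^2$, and those on the right are constant. Two such coefficients can agree only if both are zero, so both sides of (18) vanish.

The left side equals $f'f\dot T$, so $f$ is constant. The right side then shows that $K=\theta_1f-\theta_2$ is constant, which is false. Therefore $\vartheta_1=\theta_1$.

The mass balances now give $\vartheta_2+K_\vartheta=\theta_2+K$. By linear independence, $\vartheta_i=\theta_i$ for $i=2,5,6$. Subtracting the energy balances leaves

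$$
(\theta_3-\vartheta_3)KC_A=(\theta_4-\vartheta_4)(T_w-T).\tag{19}
$$

If $\vartheta_3\neq\theta_3$, then $KC_A=c(T_w-T)$ for a constant $c\ne0$. In that case $\dot T$ is affine in $T$, and $C_A$ is $e^{\theta_5/T}$ times a polynomial. Thus $\dot C_A+\theta_2C_A$ is $e^{\theta_5/T}$ times a rational function. By (1a) it also equals the nonzero polynomial $\theta_1-c(T_w-T)$, contradicting linear independence. Hence $\vartheta_3=\theta_3$, and (19) gives $\vartheta_4=\theta_4$.

Finally, let the inputs be constant for all time. Then $\varphi_2-\varphi_4=(T_w-T_{in})\varphi_1$, so $\varphi$ is not IE. If the initial state is not an equilibrium, the proof of (b) applies on every interval $[0,t]$ with $t>0$. Hence $t_c=0$. ∎

## 5. Concluding Remarks

We have shown that all six parameters of the CSTR model (1) can be estimated on-line, with global exponential convergence at any chosen rate, provided that:

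- the concentration, the temperature and the inputs are measured without noise;
- the auxiliary states of the estimator start from their prescribed values;
- the trajectory determines the parameters.

The last condition cannot be weakened. It covers the interval exciting trajectories of [1], now without knowledge of $k_0$. It also covers an ordinary start-up with constant feed and heat exchanger temperatures, with no probing signal.

The results are analytical and concern exact data. With noise, $\mathcal S$ will generally be empty, so the tests in (13) and (14) would have to be relaxed. Inequality (10) suggests replacing zeros of the residuals by minimizers, since it compares the stored cost with the nonlinear least-squares cost. We have not analysed that modification, nor the numerical conditioning of $B$ for small temperature excursions.
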